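# Global and spurious local minimizers of the Ferrier test problems in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The five Ferrier problems are a standard benchmark for nonconvex bundle methods with exact and inexact information. We study their minimizers as the dimension $n$ tends to infinity. Let $Q$ be the standard normal tail function. We prove that the first three problems have $(2Q(2)+o(1))2^n\approx0.0455\cdot2^n$ global minimizers. We then list the local minimizers of all five problems in all but $o(2^n)$ of the open orthants with vertex $(1,1/2,\dots,1/n)$. The proportion of orthants containing a nonglobal local minimizer tends to $Q(\sqrt3)-Q(2)$ for the second and third problems, to $Q(2)$ for the fifth, and to zero for the other two. Nevertheless, each problem has at least $2^{n-o(n)}$ such minimizers. For the last two problems this holds in every fixed ball around the unique solution.

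**Keywords** Ferrier polynomials · Spurious local minimizers · Test problems · Nonsmooth optimization · Nonconvex optimization

**Mathematics Subject Classification** 90C26 · 49J52 · 60F05

## 1 Introduction

Methods for nonsmooth nonconvex optimization are proved to find stationary points, but they are often scored by the gap to the optimal value. To interpret such a score, one needs to know the local minimizers of the test problem.

A widely used family of test problems is built from the polynomials
$$h_i(x)=ix_i^2-2x_i+\sum_{j=1}^n x_j,\qquad i=1,\dots,n,$$
attributed to Ferrier [3]. With $h=(h_1,\dots,h_n)$ and the Euclidean norm $\|\cdot\|$, the objectives are
$$f_1=\|h\|_1,\quad f_2=\|h\|^2,\quad f_3=\|h\|_\infty,\quad f_4=f_1+\tfrac12\|x\|^2,\quad f_5=f_1+\tfrac12\|x\|.$$
All five attain their minimum value zero at the origin. Hare and Sagastizábal [6] established their basic properties and used them to test the redistributed bundle method. They were later used to study inexact oracles in [7], and by Hoseini Monjezi and Nobakhtian [9] for a gradient sampling proximal bundle method. The experiments in [9] start from
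$$x^1=(1,1/2,\dots,1/n)$$
and measure the effect of noise by $|\log_{10}f|$ at termination. This measure cannot distinguish noise from convergence to a *spurious* minimizer, that is, a local minimizer that is not global.

We therefore ask how many minimizers the Ferrier problems have, and which of them are spurious. The starting point $x^1$ turns out to organize the answer. To each of the $2^n$ open orthants with vertex $x^1$ we attach a number $\zeta$, which is asymptotically standard normal. In all but $o(2^n)$ orthants, the local minimizers are exactly the following.

| | $\zeta<\sqrt3$ | $\sqrt3<\zeta<2$ | $\zeta>2$ |
|---|---|---|---|
| $f_1$ | none | none | two global |
| $f_2,\ f_3$ | none | one spurious | two global |
| $f_4$ | none | none | none |
| $f_5$ | none | none | two spurious |

For global minimizers we also control the exceptional orthants and obtain an asymptotic formula for the total number. For spurious minimizers our totals are lower bounds: a constant times $2^n$ for $f_2,f_3,f_5$, a constant times $2^n/\sqrt{\log n}$ for $f_1$, and $2^{n-O(\log^3n)}$ for $f_4$.

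We know of no earlier count for these problems in general dimension. The closest work in spirit is that of Gürbüzbalaban and Overton [5]. They show that a nonsmooth Chebyshev–Rosenbrock function has $2^{n-1}$ Clarke stationary points, although it has no spurious minimizer. Our first step reduces a system with rank-one coupling to scalar equations. This device is classical [4], and it is combined with an enumeration of sign patterns in work on the Kuramoto model [1]. Here we treat the sign pattern as random.

Section 2 collects the tools, and Section 3 counts the global minimizers. Local minimizers are classified in Section 4. Section 5 gives consequences for numerical testing, and Section 6 concludes.

## 2 Preliminaries

We write $H=\sum_{i\le n}1/i\sim\log n$, $t_+=\max\{t,0\}$ and $Q(z)=(2\pi)^{-1/2}\int_z^\infty e^{-s^2/2}ds$. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. A local minimizer $x$ of $f$ is *sharp* if $f(x+d)\ge f(x)+\rho\|d\|$ for some $\rho>0$ and all small $d$.

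A *pattern* is a vector $\sigma\in\{-1,1\}^n$. Probabilities refer to the uniform distribution on patterns. Put
$$\zeta=-\frac1{\sqrt H}\sum_{i=1}^n\frac{\sigma_i}{\sqrt i},\qquad M_m=\max_{m<k\le n}\Big|\sum_{m<i\le k}\frac{\sigma_i}{\sqrt i}\Big|.$$
Since $\sum i^{-3/2}<\infty$, the Berry–Esseen theorem [2] gives, uniformly in $z$,
$$\mathbb P(\zeta>z)=Q(z)+O(H^{-3/2}).\tag{1}$$
The maximal inequalities of Kolmogorov [2] and Hoeffding [8] give
$$\mathbb P(M_m\ge z)\le\min\{H/z^2,\ 2e^{-z^2/(2H)}\}\qquad(z>0).\tag{2}$$
If $(b_i)$ is nonnegative and monotone, summation by parts gives
$$\Big|\sum_{i>m}\frac{\sigma_ib_i}{\sqrt i}\Big|\le2M_m\max_{i>m}b_i.\tag{3}$$

We also use two classical rules of signs [10, Part V, Chap. 1]. A nontrivial real combination of $n$ distinct real exponentials has at most $n-1$ real zeros. The Laplace transform of a nonzero continuous function with at most $k$ sign changes has at most $k$ zeros in its open interval of convergence.

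## 3 The Ferrier system and its zeros

Set $u_i=ix_i-1$ and $t=-\sum_jx_j$. Then
$$u_i^2=1+i(t+h_i),\qquad t+H+\sum_i\frac{u_i}{i}=0.\tag{4}$$
Conversely, every pair $(u,t)$ satisfying the second equation comes from a unique $x$. The Jacobian of $h$ is the symmetric matrix $J=2\operatorname{diag}(u)+\mathbf 1\mathbf 1^T$.

The point $x^1$ corresponds to $u=0$, so the open orthants with vertex $x^1$ are
$$O_\sigma=\{x:\sigma_iu_i>0\text{ for all }i\}.$$
For a pattern $\sigma$ and $t\ge-1/n$, define
$$r_i=r_i(t)=\sqrt{1+it},\qquad \phi(t)=t+H+\sum_i\frac{\sigma_ir_i}{i}.$$
By (4), the zeros of $h$ are the points $u_i=\sigma_ir_i(t)$ with $\phi(t)=0$. Such a zero lies in $O_\sigma$ when $t>-1/n$. Note that $\phi(0)\ge0$ and $2\phi'(t)=2+\sum_i\sigma_i/r_i$.

For $\tau>0$ we have
$$\frac{\phi(\tau^2)}{\tau}=\tau+\frac H\tau-\zeta\sqrt H+E(\tau),\qquad |E^{(j)}(\tau)|\le C\tau^{-2-j}\quad(j=0,1,2).\tag{5}$$
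Indeed, $E(\tau)=\sum_i\sigma_ii^{-1/2}v(\sqrt i\,\tau)$, where $v(z)=\sqrt{1+z^{-2}}-1$ satisfies $|v^{(j)}(z)|\le Cz^{-2-j}$.

**Theorem 1** *The number of real zeros of $h$, and hence of global minimizers of each of $f_1,f_2,f_3$, is*
$$\big(2Q(2)+O((\log n)^{-3/2})\big)\,2^n.$$

*Proof* We first show that roots with $t\le1/32$ are rare. For $t>-1/n$,
$$\phi''(t)=-\frac14\sum_i\frac{\sigma_i}{\sqrt i}\Big(t+\frac1i\Big)^{-3/2}=-c\int_0^\infty e^{-ts}\sqrt s\sum_i\frac{\sigma_i}{\sqrt i}e^{-s/i}\,ds.$$
The rules of signs and Rolle's theorem show that $\phi$ has at most $n+1$ roots.

Suppose that one of them satisfies $t\le1/32$. Then
$$\Big|\sum_{i>32}\frac{\sigma_i}{\sqrt i}\sqrt{t+1/i}\Big|\ge H-C,$$
and $\sqrt{t+1/i}\le1/4$ in this sum. By (3), $M_{32}\ge2H-2C$. By (2), this event has probability $O(n^{-2})$. These roots therefore account for $O(2^n/n)$ zeros.

For large $n$, the function in (5) is strictly convex on $\tau\ge32^{-1/2}$, so it has at most two roots there. Its value at $\tau=\sqrt H$ and its infimum on this half-line both equal
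$$(2-\zeta)\sqrt H+O(1/H).$$
For the infimum, use $E=O(1/H)$ when $\tau\ge\sqrt H/2$. For smaller $\tau$, use $\tau+H/\tau\ge\frac52\sqrt H$ and $E=O(1)$.

Thus there is no root with $t\ge1/32$ if $\zeta<2-CH^{-3/2}$. If $\zeta>2+CH^{-3/2}$, then $\phi(H)<0\le\phi(0)$. Since $\phi(t)\to\infty$, there are then at least two nonnegative roots. The result follows from (1). ∎

Bézout's bound for this system is $2^n$, so a fixed positive fraction of it is attained by real solutions. By comparison, a random quadratic system in the Kostlan–Shub–Smale model has $2^{n/2}$ real solutions on average [12].

The next lemma tells us when a zero of $h$ is a spurious minimizer of $f_4$ or $f_5$.

**Lemma 1** *Let $x$ be a zero of $h$ with $t>0$ and $\phi'(t)\ne0$, and put*
$$\rho=2\sqrt{1+t}\,\Big(1+\frac{\min\{n,H/t\}^{1/2}}{2|\phi'(t)|}\Big)^{-1}.$$
*Then $f_1(x+d)\ge\rho\|d\|-o(\|d\|)$. Hence $x$ is a sharp spurious minimizer of $f_4$ if $\rho>\|x\|$, and of $f_5$ if $\rho>1/2$.*

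*Proof* Let $q=(1/u_i)_i$. Then $\|q\|^2=\sum_i(1+it)^{-1}\le\min\{n,H/t\}$. The Sherman–Morrison formula gives
$$J^{-1}e_j=\frac1{2u_j}\Big(e_j-\frac{q}{2\phi'(t)}\Big).$$
Each column of $J^{-1}$ thus has norm at most $1/\rho$, so $\|Jd\|_1\ge\rho\|d\|$. Finally, $x\ne0$ because $t>0$, and the terms added in $f_4$ and $f_5$ have gradients of norm $\|x\|$ and $1/2$. ∎

We next record the first-order conditions. Let $x\ne0$ be a local minimizer. Put $\kappa=0$ for $f_1,f_2,f_3$, $\kappa=1$ for $f_4$, and $\kappa=1/(2\|x\|)$ for $f_5$. The chain rule for a convex function of a smooth map [11, Theorem 10.6] gives $\lambda\in\mathbb R^n$ with
$$2u_i\lambda_i+\Lambda+\kappa x_i=0\quad(i=1,\dots,n),\qquad\Lambda=\sum_j\lambda_j.\tag{6}$$
The multiplier has the following form.

- For $f_1,f_4,f_5$, we have $|\lambda_i|\le1$, and $\lambda_i=\operatorname{sign}h_i$ when $h_i\ne0$.
- For $f_2$, we have $\lambda=h$.
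- For $f_3$ with $h\ne0$, we have $\|\lambda\|_1=1$ and $\lambda_ih_i=|\lambda_i|f_3$.

Suppose that $x\in O_\sigma$ is a spurious minimizer of $f_1$, $f_2$ or $f_3$. Then $\lambda\ne0$ and $\lambda_ih_i\ge0$, so (6) implies
$$\Lambda\ne0,\qquad\lambda_i=-\frac{\Lambda}{2u_i},\qquad\sum_i\frac1{u_i}=-2,\qquad\Lambda u_ih_i\le0.\tag{7}$$

## 4 Local minimizers

Fix an integer $K\ge2$. We call a pattern *regular* if it satisfies three conditions:

- **(R1)** $M_0\le K\sqrt H$.
- **(R2)** Both signs occur among $\sigma_j,\dots,\sigma_{Kj}$ whenever $1\le j\le n/K$.
- **(R3)** $|\zeta-\sqrt3|\ge1/K$ and $|\zeta-2|\ge1/K$.

Condition (R2) fails with probability at most $\sum_{j\ge1}2^{-(K-1)j}$. Together with (1) and (2), this gives an absolute constant $C$ such that
$$\mathbb P(\sigma\text{ is not regular})\le C(K^{-1}+H^{-3/2}).\tag{8}$$

From here through Theorem 3, $\sigma$ is regular and $n$ is sufficiently large in terms of $K$. Constants may depend on $K$, and all estimates are uniform in $\sigma$.

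By (R2), for each $j\le n$, each sign occurs at some index $k\asymp j$. By (R1) and (3),
$$\phi(t)=t+H+O\big(\sqrt{H(1+t)}\big),\quad\phi'(t)=1+O\big(\sqrt{H/t}\big),\quad\phi''(t)=O\big(\sqrt{H/t^3}\big).\tag{9}$$
The first estimate holds for $t\ge-1/n$, and the others for $t>0$.

**Lemma 2** *The orthant $O_\sigma$ contains exactly two zeros of $h$ if $\zeta>2$, and none otherwise. Moreover, if $t\ge c$ and $|\phi(t)|\le C\sqrt t$ for fixed $c,C$, then $\zeta>2$, $t\asymp H$ and $|\phi'(t)|\asymp1$. This applies in particular at the two zeros.*

*Proof* By (9), $\phi>0$ for $t\le1$. The first assertion now follows from (R3) and the proof of Theorem 1.

For the second, put $w=\sqrt{t/H}$. By (5), $w+1/w=\zeta+o(1)$. Conditions (R1) and (R3) give $2+1/K\le\zeta\le K$, so $w\asymp1$ and $|w-1|\asymp1$. Differentiating (5), we obtain
$$\phi'(t)=1-\frac{\zeta}{2w}+o(1)=\frac{1-w^{-2}}2+o(1).\qquad∎$$

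We begin with $f_2$ and $f_3$. Both are governed by the cubic
$$p(w)=w(w^2-\zeta w+1),\qquad w>0.$$
It acquires critical points at $\zeta=\sqrt3$ and zeros at $\zeta=2$.

**Theorem 2** *Let $\sigma$ be regular and $n$ sufficiently large. If $\sqrt3<\zeta<2$, each of $f_2,f_3$ has exactly one spurious minimizer in $O_\sigma$. These minimizers are strict, and their values are*
$$f_2=(4+o(1))H^2p(w_*)^2,\qquad f_3=(1+o(1))\frac{H^{3/2}}{\sqrt n}\,p(w_*),$$
*where $w_*=(\zeta+\sqrt{\zeta^2-3})/3$. For other values of $\zeta$, neither function has a spurious minimizer in $O_\sigma$.*

*Proof* Let $x\in O_\sigma$ be a spurious minimizer, and put $\omega=\operatorname{sign}\Lambda$. Call an index $k$ *inner* if $\sigma_k=\omega$. By (7), inner indices satisfy $h_k\le0$, so
$$0<u_k^2\le1+kt,\qquad|h_k|\le t+1/k.\tag{10}$$
Taking an inner $k\asymp n$ gives $t\ge-C/n$. Set $T=t_++1/n$.

*Step 1: $\|h\|_\infty=O(T)$.* For $f_3$, all $\lambda_i$ are nonzero, so $h_i=-\omega\sigma_if_3$ for every $i$. The claim follows from (10) with $k\asymp n$.

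For $f_2$, the second-order condition on the hyperplane $t=\text{const}$ reads
$$\sum_iD_id_i^2\ge0\quad\text{whenever }\sum_id_i=0,\qquad D_i=3u_i^2-(1+it).\tag{11}$$
Fix $j$, and let $H'$ be the sum of $1/k$ over the inner indices $k\ne j$. By (3), $H'=H/2+O(\sqrt H)$. Take $d_j=1$, take $d_k=-1/(kH')$ for these indices, and let the other entries be zero. By (10), $D_k\le2k(1+t_+)$. Hence
$$D_j\ge-\frac{2(1+t_+)}{H'}\ge-\frac{1+t_+}4.\tag{12}$$

For inner $k$ we also have $|\Lambda|=2|u_kh_k|\le2(1+kt)^{3/2}/k$. Choosing $k\asymp\lceil1/T\rceil$ gives $|\Lambda|\le CT\sqrt{1+t_+}$.

If $t\ge0$, then (12) gives $|u_j|\ge r_j/2$, so $|h_j|=|\Lambda|/(2|u_j|)=O(T)$. The same bound holds if $t<0$ and $|u_j|\ge1/3$. In the remaining case, (12) forces $j|t|>5/12$, and then $|h_j|\le1/j+|t|=O(1/n)$.

*Step 2: $t\asymp H$.* If $t\le1/n$, then $\big||u_i|-1\big|\le i|t+h_i|=O(i/n)$. By (4) this gives $\phi(0)=O(1)$, contrary to (9). Thus $t>1/n$, and so $|h_i|\le Ct$ and $|u_i|\le Cr_i$.

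Put $\delta_i=|h_i|/(|u_i|+r_i)$. The sign condition in (7) gives $u_i=\sigma_ir_i-\omega i\delta_i$. Substituting this into (4) and into $\sum1/u_i=-2$ yields
$$\phi(t)=\omega\sum_i\delta_i,\qquad2\phi'(t)=-\omega\sum_i\frac{i\delta_i}{|u_i|r_i}.\tag{13}$$
In particular $\phi(t)\phi'(t)<0$, so (9) implies $t\le CH$.

Since $\delta_i\le Ct$, the indices $i<1/t$ contribute $O(1)$ to $\sum\delta_i$. For all other indices, $i/(|u_i|r_i)\ge c/t$. Hence $|\phi(t)|\le C(1+t|\phi'(t)|)$. By (9),
$$H\le C\big(1+t+\sqrt{H(1+t)}\big),$$
which gives $t\ge cH$.

Now $r_i\asymp\sqrt{iH}$ and $\sum\delta_i=|\phi(t)|=O(H)$. Let $A=\sum_ii^{-1/2}\sim2\sqrt n$. For $f_3$ we have $\delta_i\ge cf_3/\sqrt{iH}$, and for $f_2$ we have $\delta_i\ge c|\Lambda|/(iH)$. Therefore
$$f_3=O(H^{3/2}/A),\qquad\text{respectively}\qquad\Lambda=O(H).\tag{14}$$
In both cases $\|h\|_\infty=o(t)$, where for $f_2$ we use $|u_i|\ge r_i/2$.

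*Step 3: reduction to a curve.* Write $t=Hw^2$ with $w>0$, and $u_i=\sigma_iw\sqrt{iH}\,\psi_i$. Set
$$(\nu,\beta_i)=\big(1,(iH)^{-1/2}\big)\ \text{ for }f_2,\qquad(\nu,\beta_i)=\big(0,\sqrt H/A\big)\ \text{ for }f_3.$$
In both cases $\max_i\beta_i\to0$ and $\sum_i\beta_i/\sqrt i=\sqrt H$. The relations $2u_ih_i=-\Lambda$ for $f_2$ and $h_i=-\omega\sigma_if_3$ for $f_3$ take the common form
$$\psi_i^\nu\Big(\psi_i^2-1-\frac1{iHw^2}\Big)=-\frac{2\sigma_i\beta_ib}{w^2}.\tag{15}$$
Here $b=\Lambda/(4Hw)$ and $b=\omega Af_3/(2H^{3/2})$, respectively. By Step 2, $w\asymp1$, $b=O(1)$, and $\psi_i=1+o(1)$ uniformly in $i$.

Now let $(w,b)$ vary freely near a fixed compact subset of $(\mathbb C\setminus\{0\})\times\mathbb C$. By the implicit function theorem, (15) has a unique solution near $1$. This solution is holomorphic and satisfies
$$\psi_i=1-\sigma_i\beta_ib/w^2+O\big(\beta_i^2+1/(iH)\big).$$
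After division by $H$, the second equation of (4) becomes
$$w^2-\zeta w+1-b/w+o(1)=0.\tag{16}$$
By Cauchy's estimates, the first and second derivatives of the error term also tend to zero.

Choose a compact interval $W\subset(0,\infty)$, depending only on $K$. Its interior should contain all values of $w$ allowed by Step 2, and all positive zeros and critical points of $p$. Choose a constant $B$ larger than $1+\max_W|p|$ and than the bound on $|b|$. On $W\times[-B,B]$, equation (16) has a unique solution $b(w)$, and $b=p+o(1)$ in $C^2(W)$.

This defines a curve $x(w)$ in $O_\sigma$ that contains every spurious minimizer in the orthant. Along the respective curves,
$$f_3=\frac{2H^{3/2}}A|b(w)|,\qquad f_2=4H^2\tilde b(w)^2,\qquad\tilde b=b\,\Big(\frac1H\sum_i\frac1{i\psi_i^2}\Big)^{1/2}.$$
Again $\tilde b=p+o(1)$ in $C^2(W)$.

There are three cases.

- If $\zeta<\sqrt3$, then $p'>0$ on $W$.
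- If $\zeta>2$, then $pp''<0$ at both critical points of $p$.
- If $\sqrt3<\zeta<2$, then $p>0$. Its critical points are a nondegenerate maximum and a nondegenerate minimum at $w_*$.

By (R1) and (R3), these properties are uniformly stable under small $C^2$ perturbations. So the restriction of the objective to the curve has a local minimum with positive value only in the third case. This minimum is unique and strict. It occurs at some $w_0=w_*+o(1)$ and has the stated value.

*Step 4: $x(w_0)$ is a strict local minimizer in $\mathbb R^n$.* Let $\tilde x$ be near $x(w_0)$, and choose $w$ so that $\tilde x$ and $x(w)$ have the same $t$. It suffices to show that $f(\tilde x)>f(x(w))$ unless $\tilde x=x(w)$.

For $f_3$, we have $h_i=-\sigma_if_3$ at $x(w)$, because $b>0$. If $f_3(\tilde x)\le f_3(x(w))$, then (4) gives $\tilde u_i\ge u_i$ for every $i$. Since $\sum\tilde u_i/i=\sum u_i/i$, the two points coincide.

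For $f_2$, both points lie in the convex part of this hyperplane on which $\sigma_iu_i>r_i/\sqrt3$ for all $i$. There all $D_i$ are positive, so $f_2$ is strictly convex. At $x(w)$ the products $u_ih_i$ do not depend on $i$, which is the Lagrange condition on the hyperplane. Hence $x(w)$ is the unique minimizer on that set. ∎

The three objectives built on the $\ell_1$ norm behave differently.

**Theorem 3** *Let $\sigma$ be regular and $n$ sufficiently large. Then $f_4$ has no local minimizer in $O_\sigma$. The local minimizers of $f_1$ and of $f_5$ in $O_\sigma$ are exactly the zeros of $h$ there. For $f_5$ they are sharp and spurious, with values $\asymp H$.*

*Proof* At a zero in $O_\sigma$, Lemma 2 gives $\rho\asymp\sqrt H$ in Lemma 1. Also $\|x\|^2=tH+O(\sqrt t)\asymp H^2$. This proves the assertions about zeros.

Conversely, let $x\in O_\sigma$ be a local minimizer of $f=f_1+g$, where $g$ is $0$, $\frac12\|x\|^2$ or $\frac12\|x\|$. By (R2), some $x_i$ exceeds $1/K$. Thus $\kappa\le K$, and $g$ is smooth near $x$ with $\nabla^2g(x)\preceq\kappa\,\mathrm{Id}$. Let $I_\pm=\{i:\pm h_i>0\}$ and $I=I_+\cup I_-$.

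*Step 1: the nonzero residuals.* Suppose that $i\ne j$ lie in $I_-$. Moving along $e_i-e_j$ changes only $h_i$ and $h_j$, and the second derivative of $f$ in this direction is at most $2\kappa-2(i+j)$. Hence $i+j\le\kappa$. It follows that
$$|I_-|\le K,\qquad\text{and}\quad|I_-|\le1\ \text{ if }\kappa<3.\tag{17}$$

For $i\in I_+$, equation (6) gives
$$u_i=-\frac{i\Lambda+\kappa}{2i+\kappa}.\tag{18}$$
So $u_i$ changes sign at most once along $I_+$. If $t<0$, every $i>1/|t|$ belongs to $I_+$. Applying (R2) to two disjoint intervals of indices $\asymp n$, we obtain $t\ge-C/n$.

Put $L=100K^2$ and $R=\sqrt{1+Lt_+}$. Choose two indices in $[100K,L]$ with opposite signs. If both lie in $I_+$, then (18) gives $|\Lambda|\le1/100$. Otherwise one of them, say $k$, has $|u_k|\le R$, and (6) gives $|\Lambda|\le2R+\kappa(1+R)/k$. In either case, using (18) again,
$$|\Lambda|\le2.02R,\qquad|u_i|\le1.01R\quad(i\in I_+).\tag{19}$$

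*Step 2: $t\asymp H$.* Suppose that $Lt\le1/100$. By (4) and (19), $|u_i|\le r_i(t_+)+0.02$ for all $i$. For $i\notin I_-$ we also have $|u_i|\ge r_i(t_+)-Ci/n$. By (4) and (17), it follows that $|\phi(t_+)|\le0.02H+O(1)$, contrary to (9).

Thus $t\ge c$ and $R=O(\sqrt t)$. For $i\in I_+$ we have $it<u_i^2=O(t)$, so $|I|=O(1)$. Since $u_i=\sigma_ir_i$ outside $I$, equation (4) gives $\phi(t)=O(\sqrt t)$. By Lemma 2, $t\asymp H$, and
$$\gamma:=1+\sum_{i\notin I}\frac1{2u_i}=\phi'(t)+o(1)\quad\text{satisfies}\quad|\gamma|\asymp1.$$

*Step 3: conclusion.* Divide (6) by $2u_i$ and sum over $i\notin I$. Since $x_i/u_i=1/i+1/(iu_i)$, we get
$$\gamma\Lambda=\sum_{i\in I}\lambda_i-\frac\kappa2\big(H+O(1)\big).\tag{20}$$
For $f_4$ this gives $|\Lambda|\asymp H$, whereas (19) gives $\Lambda=O(\sqrt H)$. So $f_4$ has no local minimizer in $O_\sigma$.

For $f_1$ and $f_5$ we have $\kappa=O(1/H)$, because $\|x\|^2\ge\sum_{i\notin I}(r_i-1)^2/i^2\ge cH^2$. By (20), $\Lambda=O(1)$. Since $|\kappa x_i|\le1/2$, equation (6) gives $u_i=O(1)$ on $I$. But $u_i^2>t$ on $I_+$, so $I_+$ is empty. By (17), it remains to exclude $I=I_-=\{j\}$.

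In that case, vary $t$ along the curve $x_i=(1+\sigma_ir_i(t))/i$ for $i\ne j$, with $x_j=-t-\sum_{i\ne j}x_i$. At the given point,
$$x_i'=\frac1{2u_i},\quad x_i''=-\frac{i}{4u_i^3}\quad(i\ne j),\qquad x_j'=-\gamma,\quad x_j''=-\phi''(t)+O(H^{-3/2}).$$
Using (9), we find $\|x'\|=O(1)$ and $\|x''\|=O(1/H)$. On this curve $f=-h_j+g$, so
$$\frac{d^2f}{dt^2}\le-2j\gamma^2-2u_jx_j''+\kappa\|x'\|^2+\tfrac12\|x''\|\le-2\gamma^2+O(1/H)<0.$$
This contradicts local minimality. Hence $h(x)=0$. ∎

We now combine these results with (1) and (8), letting first $n\to\infty$ and then $K\to\infty$.

**Corollary 1** *The table in Section 1 holds in all but $o(2^n)$ of the orthants $O_\sigma$. The proportion of orthants containing a spurious minimizer tends to*

(i) *$Q(\sqrt3)-Q(2)\approx0.0189$ for $f_2$ and $f_3$;*

(ii) *$Q(2)\approx0.0228$ for $f_5$, which has at least $(2Q(2)-o(1))2^n$ sharp spurious minimizers;*

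(iii) *zero for $f_1$ and $f_4$.*

For $f_1$ the proportion decays very slowly, because spurious minimizers survive just below the threshold $\zeta=2$.

**Theorem 4** *There is an absolute constant $c>0$ such that, for large $n$, at least $c\,2^n/\sqrt{\log n}$ orthants contain a strict spurious minimizer of $f_1$.*

*Proof* Consider the patterns with $\sigma_1=-1$ and
$$\alpha:=2\sqrt H+\sum_{i\ge2}\frac{\sigma_i}{\sqrt i}\in[1.1,1.3].$$
The Berry–Esseen error for this sum is $O(H^{-3/2})$, so these patterns have probability $\asymp H^{-1/2}$.

On the set where $\sigma_iu_i>0$ for $i\ge2$, use $(t,h_2,\dots,h_n)$ as coordinates, recovering $u$ from (4). Let $h_2=\dots=h_n=0$ and $\sqrt t=\sqrt H+\xi$, with $|\xi|\le1$. By (5),
$$-u_1=\phi(t)+r_1=\xi^2+\alpha\sqrt t+O(H^{-1/2}).$$
Consequently
$$h_1=(\alpha^2-1)H+2\sqrt H\big(\alpha\xi^2+(\alpha^2-1)\xi\big)+O(1)>0.$$
Since $\alpha-(\alpha^2-1)\ge0.6$, the minimum over $|\xi|\le1$ is attained in the interior. It is a strict local minimum, because $h_1$ is analytic and nonconstant in $\xi$.

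At that point, for $i\ge2$,
$$\Big|\frac{\partial h_1}{\partial h_i}\Big|=\frac{|u_1|}{|u_i|}\le\frac{1.3+o(1)}{\sqrt2}<0.95.$$
In a neighborhood we therefore have $f_1\ge h_1(t,0,\dots,0)+0.05\sum_{i\ge2}|h_i|$. The point is thus a strict spurious minimizer, and it lies in $O_\sigma$. ∎

**Remark 1** For large $n$, the minimizers in Theorems 2–4 lie in the level set $\{f\le f(x^1)\}$ used in the convergence analysis of [9]. Indeed, $h_i(x^1)=H-1/i$. Hence $f_3(x^1)\sim H$, and the other four initial values are at least $(1-o(1))nH$.

## 5 Consequences for numerical testing

### 5.1 The starting point

For $n\ge2$ we have $h_i(x^1)>0$ and $\nabla h_i(x^1)=\mathbf 1$. The steepest descent direction of $f_1,f_2,f_3$ at $x^1$ therefore points into the orthant with all signs negative. A run that stays in this orthant meets none of their spurious minimizers.

**Proposition 1** *For every $n$, the orthant $\{x:x_i<1/i\text{ for all }i\}$ contains no spurious minimizer of $f_1$, $f_2$ or $f_3$.*

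*Proof* Suppose that $x$ is one. By (7), all $\lambda_i$ have the sign of $\Lambda$. If $\Lambda>0$, the function $\langle\lambda,h(\cdot)\rangle$ is convex and stationary at $x$. This gives the contradiction $0<\langle\lambda,h(x)\rangle\le\langle\lambda,h(0)\rangle=0$.

If $\Lambda<0$, then all $h_i(x)\le0$. Define
$$F(s,\theta)=s+H-\sum_i\frac1i\sqrt{1+i\big(s+(1-\theta)h_i(x)\big)}.$$
The function $F(\cdot,0)$ is strictly convex. By (4) and (7), it vanishes at $t$ together with its derivative. Hence $F(t+\varepsilon,0)>0$ for every $\varepsilon>0$, while $F(t,\theta)<0$ for $\theta>0$.

For small $\theta>0$, the function $F(\cdot,\theta)$ therefore has a root in $(t,t+\varepsilon)$. By (4), these roots give points arbitrarily close to $x$ with residual $(1-\theta)h(x)$. This contradicts local minimality. ∎

### 5.2 Spurious minimizers near the solution

For $f_4$ and $f_5$, even a small final value may belong to a spurious minimizer.

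**Theorem 5** *Let $n$ be sufficiently large, and let $m$ be an integer with $16H^3\le m\le n/2$. Then $f_4$ and $f_5$ have at least $2^{n-m-1}$ common sharp spurious minimizers with $\|x\|\le2\sqrt{H^3/m}$. In particular, every fixed ball centered at the origin contains at least $2^{n-O(\log^3n)}$ of them, with a constant depending on its radius.*

*Proof* Take $\sigma_i=-1$ for $i\le m$, and require $M_m\le2\sqrt H$. By (2), at least $\frac34\,2^{n-m}$ patterns qualify.

We use (3) for the indices $i>m$. From $r_i\le1+it/2$ and $\sum_{i>m}1/i\ge1/2$, we get
$$\phi\big(1/(2m)\big)\ge\tfrac12-\tfrac14-O\big(\sqrt{H/m}\big)>0.$$
From $r_i\ge\sqrt{it}$ and $\sum_{i\le m}i^{-1/2}\ge\frac32\sqrt m$, we get
$$\phi(H^2/m)\le H-\tfrac32H+O(\sqrt H)<0.$$
So $O_\sigma$ contains a zero with $1/(2m)<t<H^2/m<1$.

At this zero, $|x_i|\le\sqrt{t/i}$ for $i\le m$, and $|x_i|\le\sqrt{t/i}+2/i$ for $i>m$. Hence
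$$\|x\|\le\sqrt{tH}+2/\sqrt m\le2\sqrt{H^3/m}\le\tfrac12.$$
For $i\le m$ we have $r_i^2\le3mt$. By (3),
$$-2\phi'(t)\ge\frac{\sqrt{m/3}-4\sqrt H-2}{\sqrt t}\ge\sqrt{H/t}.$$
Lemma 1 now applies with $\rho\ge1$. ∎

**Remark 2** The effect is already present at $n=20$, the largest dimension tested in [9]. Take $\sigma_{20}=1$ and all other signs negative. For $0\le t\le0.015$ we have $1\le r_i\le1.15$. Therefore $\phi(0)=0.1$ and
$$\phi(0.015)\le0.015+0.1075-\frac{19(0.015)}{2.15}<0.$$
At the resulting zero, $2\phi'\le3-19/1.15<-13$, so $\rho>1$. Moreover, $0.1\le x_{20}\le0.1075$, and $|x_i|\le0.0075$ for $i<20$.

By Lemma 1, this point is a sharp spurious minimizer of $f_4$, with value in $[0.005,0.0064]$. That is below the noise level $0.01$ used in [9]. A score of about two digits on this problem thus need not be caused by noise. We do not claim that any reported run ended at this point.

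## 6 Conclusions

In high dimension, a single asymptotically normal statistic determines the local minimizers of all five Ferrier problems in almost every orthant at $x^1$. Zeros appear above the threshold $2$, and spurious minimizers of $f_2$ and $f_3$ appear between $\sqrt3$ and $2$. Each problem has at least $2^{n-o(n)}$ strict spurious minimizers. Studies of inexact methods on these problems should therefore report a stationarity measure along with the final value.

The counts are asymptotic in $\log n$ and need not be accurate in small dimensions. We have not bounded the number of spurious minimizers in the exceptional orthants or on orthant boundaries, so matching upper bounds for their totals remain open. The sizes of their basins of attraction under a given bundle method are also unknown.
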